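\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\bH}{\bar H}
\newcommand{\bK}{\bar K}

\begin{document}

\title{Stimulus sensitivity of a finite spiking neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mean-field limit, a network of age-dependent Hawkes processes with input $\mu$ and refractory period $\delta$ is known to be most sensitive to its input at a sub-critical connectivity. We study the network of $n$ neurons itself, with equal synaptic weights, $n$ large and $\mu\delta\geq n^{-1+\eta}$ for an arbitrarily small $\eta>0$. For every bounded and compactly supported excitatory interaction function, small $\mu\delta$, and connectivities ranging from zero to slightly above the critical value, the sensitivity has a unique maximizer, which is non-increasing in the input. The maximizer is sub-critical if and only if $\mu\delta$ exceeds a threshold equivalent to $(6\tau n)^{-2/3}$, where $\tau\delta$ is the mean transmission delay. When the interaction function is uniform over the refractory period, no upper bound on the input or on the connectivity is needed.
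\end{abstract}

\section{Introduction}

A recurring idea in neuroscience is that networks process information best when they are close to a phase transition. Kinouchi and Copelli \cite{KC} found that the dynamic range of an excitable network peaks at the critical point. Mean-field computations and simulations indicate that a permanent input moves the peak of the susceptibility away from that point, along what is called a Widom line \cite{WMBO,Fosque}. A finite observation time can also displace the optimum \cite{APZL}.

In \cite{Chev}, Chevallier proves a result of this kind for age-dependent Hawkes processes with a strict refractory period. He defines the \emph{stimulus sensitivity} as the derivative of the steady activity with respect to the input, and computes it on the equation which describes infinitely many neurons \cite{ChevMF}. His main theorem says that a unique connectivity maximizes the sensitivity, that it is non-increasing in the input, and that it is always sub-critical. For weak inputs, however, the optimum is very close to the critical point, where fluctuations are largest. It is therefore unclear on which side of that point the optimum of a finite network lies.

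The present article answers this question for large networks with equal synaptic weights (Theorem \ref{thm:main}). Let $n$ be the number of neurons and let $\beta$ be the product of the input and the refractory period. We assume that $\beta\geq n^{-1+\eta}$ for some $\eta>0$. We prove that uniqueness and monotonicity of the optimum hold for the finite network, and we find the leading correction to its position. Sub-criticality holds above a threshold $\beta_n$ of order $n^{-2/3}$, with an explicit constant, and fails below it. For a general bounded and compactly supported interaction function, the result covers small $\beta$ and connectivities up to a fixed distance above the critical value. For the uniform interaction function it also covers all larger inputs and connectivities, and the theorem of \cite{Chev} is its limit as $n\to\infty$.

Several other works are related to ours. Cassandro, Galves and L\"ocherbach \cite{CGL} obtain a super-critical optimum without mean-field approximation, for the contact process and a different notion of sensitivity. Stationary versions of finite age-dependent networks are constructed in \cite{RDL}. Fluctuations on bounded time intervals are described in \cite{ChevCLT}, and nearly critical \emph{linear} Hawkes processes are studied in \cite{JR,SX}. Our expansion of the steady activity follows the idea of the formal loop expansion of \cite{OJSB} and of the refined mean-field approximation of \cite{GVH}. The difficulty here is that the expansion must hold uniformly near the critical point and must be differentiated three times with respect to the parameters.

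Section \ref{sec:model} presents the model and the theorem. The steady activity of the finite network is analysed in Section \ref{sec:steady}, and the theorem is deduced in Section \ref{sec:proof}.

\section{Model definition and main result}\label{sec:model}

We use the network of \cite{Chev}, with deterministic weights. It is specified by:
\begin{itemize}
\item the number $n\geq2$ of neurons;
\item the input $\mu>0$ and the refractory period $\delta>0$;
\item the interaction function $h$;
\item the connectivity $\alpha\geq0$, which is the common value of the synaptic weights.
\end{itemize}
The spike train $N^i$ of neuron $i$ has intensity
\[
\lambda^i_t=\Big(\mu+\frac{\alpha}{n}\sum_{j=1}^n\int_{(-\infty,t)}h(t-s)\,N^j(ds)\Big)\one_{S^i_{t-}\geq\delta},
\]
where $S^i_{t-}$ is the time since the last spike of neuron $i$ strictly before $t$.

\begin{assumption}\label{ass}
The function $h:(0,\infty)\to[0,\infty)$ is measurable, bounded, zero outside a bounded interval, and has integral one.
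\end{assumption}

We regard $h$ and $\delta$ as fixed and introduce the dimensionless input and mean delay
\[
\beta:=\mu\delta,\qquad \tau:=\frac1\delta\int_0^\infty t\,h(t)\,dt .
\]
The critical connectivity is $\alpha_c:=1$. The network has bounded intensity and bounded memory. From any state, it therefore stays silent long enough to forget its past with a probability bounded away from zero. By Doeblin's theorem it has a unique stationary version (see also \cite{RDL}).

\begin{definition}
The steady activity $a_n$ is the mean number of spikes per neuron and per unit of time in the stationary network. The \emph{stimulus sensitivity} of the network is $\sigma_n:=\partial a_n/\partial\mu$.
\end{definition}

In the mean-field limit, the steady activity is the positive solution of $a=(\mu+\alpha a)(1-\delta a)$, and the sensitivity is $\sigma:=\partial a/\partial\mu$. The theorem of \cite{Chev} states that $\alpha\mapsto\sigma$ has a unique maximizer $\alpha_m(\beta)$. It is non-increasing, vanishes for $\beta\geq1/2$, tends to $\alpha_c$ as $\beta\to0$, and satisfies $\alpha_m(\beta)<\alpha_c$. Here is our result.

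\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, there is $\beta_0=\beta_0(h,\delta)\in(0,1/2)$ with the following property. Let $\eta\in(0,1/3)$ and $n\geq n_0(h,\delta,\eta)$, and consider either of the two settings
\begin{itemize}
\item[\rm(A)] $h$ is arbitrary, $n^{-1+\eta}\leq\beta\leq\beta_0$ and $I=[0,1+\beta_0]$;
\item[\rm(B)] $h=\delta^{-1}\one_{(0,\delta)}$, $\beta\geq n^{-1+\eta}$ and $I=[0,\infty)$.
\end{itemize}
Then $\alpha\mapsto\sigma_n$ has a unique maximizer $\alpha_m^n(\beta)$ in $I$. It is zero for $\beta\geq1/2$. For $\beta<1/2$ it is positive, strictly decreasing in $\beta$, and
\begin{equation}\label{eq:shift}
\alpha_m^n(\beta)=\alpha_m(\beta)+\frac{1}{2\tau n\sqrt\beta}\Big(1+O\Big(\sqrt\beta+\frac1{n\beta}\Big)\Big).
\end{equation}
Moreover, there is a threshold $\beta_n=(6\tau n)^{-2/3}\big(1+O(n^{-1/3})\big)$ such that
\begin{equation}\label{eq:threshold}
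\begin{cases}
\alpha_m^n(\beta)<\alpha_c&\text{if }\beta>\beta_n,\\
\alpha_m^n(\beta)=\alpha_c&\text{if }\beta=\beta_n,\\
\alpha_m^n(\beta)>\alpha_c&\text{if }\beta<\beta_n.
\end{cases}
\end{equation}
The implied constants depend only on $h$, $\delta$ and $\eta$.
\end{theorem}

\begin{remark}
The mean-field sensitivity does not depend on $h$. For the finite network, $h$ enters the leading correction through its mean only.
\end{remark}

The threshold comes from two competing effects. Saturation lowers the optimum: we shall see that $\alpha_m(\beta)=1-3\beta+O(\beta^{3/2})$. In a finite network, spikes also come in clusters, so excitation tends to arrive when more neurons than usual are refractory. This raises the optimum by about $1/(2\tau n\sqrt\beta)$. The effects balance when $6\tau n\beta^{3/2}=1$. For the uniform interaction function ($\tau=1/2$) and the values $\mu=2$ Hz, $\delta=5$ ms used in \cite{Chev}, this leading-order relation gives $n\approx330$. For $\mu=1$ Hz and $\delta=1$ ms it gives $n\approx10^4$. These figures are only indicative, since we do not compute $n_0$ or the implied constants.

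\section{Steady state activity}\label{sec:steady}

A change of time unit leaves $\sigma_n$, $\beta$ and $\tau$ unchanged, so from now on $\delta=1$ and $\mu=\beta$. Put
\[
u:=\alpha-1+\beta,\qquad\gamma:=\sqrt{u^2+4\beta},\qquad y:=\frac{\gamma+u}2,\qquad\kappa:=\frac{\gamma-u}2 .
\]
Solving the mean-field equation gives
\begin{equation}\label{eq:mf}
a=\frac y{1+y},\quad y=\beta+\alpha a,\quad 1-\kappa=\alpha(1-a),\quad\kappa y=\beta,\quad\kappa+y=\gamma,\quad\sigma=\frac1{(1+y)\gamma}.
\end{equation}
The number $\gamma$ measures the distance to the critical point $(\beta,\alpha)=(0,1)$. Let
\[
\Dn:=[n^{-1+\eta},\beta_0]\times[0,1+\beta_0].
\]
The first proposition gives the finite-size correction to the activity.

\begin{proposition}\label{prop:expansion}
If $\beta_0=\beta_0(h)$ is small enough and $n\geq n_0(h,\eta)$, then $a_n$ is smooth on $\Dn$ and
\[
a_n=a-\frac{y}{2\tau n\gamma^2}+R_n,\qquad
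|\partial_\beta^i\partial_\alpha^jR_n|\leq\frac{C}{\gamma^{2i+j}}\Big(\frac1n+\frac1{n^2\gamma^3}\Big)\quad\text{for }i+j\leq3,
\]
where $C=C(h,\eta)$.
\end{proposition}

In particular $a_n/a\to1$ and $\sigma_n/\sigma\to1$ uniformly on $\Dn$. Thus, for $n^{-1+\eta}\leq\beta<\beta_n$, the mean-field limit gives the right activity and sensitivity to first order, although it puts the optimum on the wrong side of $\alpha_c$.

For the uniform interaction function the activity can be computed exactly. This gives access to the parameters outside $\Dn$. Write $\Theta(x):=x/(1+x)$.

\begin{proposition}\label{prop:uniform}
Let $h=\one_{(0,1)}$. Then $a_n=x_n$, where
\begin{equation}\label{eq:recursion}
x_0=0,\qquad x_m=\Theta\Big(\beta+\alpha\frac{m-1}{n}x_{m-1}\Big),\quad1\leq m\leq n .
\end{equation}
On compact subsets of $\{\beta>0,\alpha\geq0\}$, the function $a_n-a$ and each of its derivatives are $O(1/n)$. Moreover, there is $C=C(\beta_0)$ such that
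\begin{equation}\label{eq:large}
\sigma_n\leq\frac1{\alpha-1}+\frac C{n\beta}\qquad\text{whenever }\alpha\geq1+\beta_0\text{ and }n\beta\geq4 .
\end{equation}
\end{proposition}

To prove Proposition \ref{prop:expansion}, we first show that the network concentrates around its mean-field state. This allows us to approximate $a_n$ by analytic functions, up to an arbitrary negative power of $n$. A mixing estimate bounds the derivatives of $a_n$ by a fixed power of $n$, and this crude bound is enough to differentiate the approximation.

\subsection{Linearization}

Until the end of Section \ref{sec:expansion}, $(\beta,\alpha)\in\Dn$ and $n$ is large. Positive constants $c,C$ may change from line to line. They never depend on $n$, on $(\beta,\alpha)$ or on the initial state. We use four small constants $\kappa_0,y_0,m_0,\beta_0$, depending only on $h$. They are chosen in this order, each sufficiently small in terms of the previous ones. By \eqref{eq:mf},
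\begin{equation}\label{eq:sizes}
0<\kappa\leq1,\qquad\beta\leq y\leq3\sqrt{\beta_0},\qquad2\sqrt\beta\leq\gamma\leq2,\qquad ny\gamma\geq n\beta\geq n^\eta .
\end{equation}

Let $k:=\one_{(0,1)}$, and let $L\geq1$ be an integer such that $h$ vanishes outside $(0,L)$. The letter $f$ stands for either $h$ or $k$. Set $N:=\sum_iN^i$, $\nu:=N/n$ and
\[
H:=h*\nu,\qquad K:=k*\nu,\qquad Y:=\beta+\alpha H,\qquad\Lambda:=Y(1-K).
\]
Since $K_t$ is the proportion of refractory neurons, $N$ has intensity $n\Lambda$. The \emph{state} at time $t$ is the configuration of $N$ in $(t-L,t]$, translated by $-t$. It is a strong Markov process, with values in the configurations having at most $n$ points in each interval $(s-1,s]$. In particular $H$, $K$ and $\Lambda$ are bounded by a constant.

Let $dM:=dN-n\Lambda\,dt$, $\xi:=\nu-a\,dt$, $\bH:=H-a$, $\bK:=K-a$ and $g:=(1-\kappa)h-yk$. Then \eqref{eq:mf} gives
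\begin{equation}\label{eq:centred}
\Lambda-a=(1-\kappa)\bH-Y\bK=g*\xi-\alpha\bH\bK .
\end{equation}

We distinguish two regimes. In \emph{regime I}, $\kappa\leq\kappa_0$, and we put $\rho:=1$ and $\chi:=1/\tau$. In \emph{regime II}, $\kappa>\kappa_0$, and we put $\rho:=1-\kappa$ and $\chi:=0$. With $U:=\sum_{j\geq0}\rho^jh^{*j}$, we have
\begin{equation}\label{eq:renewal}
f*U(t)=\chi+\psi_f(t),\qquad|\psi_f(t)|\leq Ce^{-c_0t}\qquad(t>0).
\end{equation}
In regime I this is Stone's form of the key renewal theorem (\cite{Stone}, \cite[Chapter VII.2]{Asm}): if a law on $(0,\infty)$ has a density, an exponential moment, mean $\tau$ and renewal measure $U$, and if $f$ is bounded with compact support, then $f*U(t)\to\tau^{-1}\int f$ exponentially fast. The constants then do not depend on $\kappa_0$. In regime II, \eqref{eq:renewal} follows by choosing $c_0$ with $(1-\kappa_0)e^{c_0L}<1$.

Let $\phi_f:=\sum_{j\geq0}f*g^{*j}$, the locally bounded solution of $\phi_f=f+g*\phi_f$. Given $(\beta_*,\alpha_*)\in\Dn$, we mark with a star the quantities evaluated at this point, and consider the complex polydisc
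\[
\mathbb D_*:=\{|\beta-\beta_*|<c_1\gamma_*^2,\ |\alpha-\alpha_*|<c_1\gamma_*\}.
\]
For a small constant $c_1$, the functions $\gamma,y,\kappa,a$ are holomorphic on $\mathbb D_*$ and stay within $Cc_1\gamma_*$ of their values at the centre. Hence $\phi_f(t)$ is holomorphic there too.

\begin{lemma}\label{lem:resolvent}
On $\mathbb D_*$,
\[
|\phi_f(t)|\leq Ce^{-c_2\gamma_*t},\qquad\int_0^\infty\phi_f=\frac1\gamma,\qquad\Big|\int_0^\infty\phi_h\phi_k-\frac1{2\tau\gamma}\Big|\leq C .
\]
\end{lemma}

\begin{proof}
The second claim follows from the first, since $\int g=1-\gamma$. If the centre is in regime II, then $\int e^{ct}|g(t)|dt\leq e^{cL}(1-\kappa_0/2)<1$ for small $c$, and $\gamma_*\geq\kappa_0$. The claims follow.

In regime I we have $\gamma_*\leq2\kappa_0$. Write $g=h-(\kappa h+yk)$ and convolve the equation for $\phi_f$ with $U$. This gives
\[
\phi_f+\frac\gamma\tau\,\one*\phi_f=\frac1\tau+\psi_f-(\kappa\psi_h+y\psi_k)*\phi_f .
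\]
Let $e_\gamma(t):=e^{-\gamma t/\tau}$. The operator on the left has inverse $\mathcal J\phi:=\phi-(\gamma/\tau)e_\gamma*\phi$, so
\[
\phi_f=e_\gamma/\tau+\mathcal J\big(\psi_f-(\kappa\psi_h+y\psi_k)*\phi_f\big).
\]
Both on $L^1$ and for the norm $\sup_te^{\gamma_*t/(2\tau)}|\phi(t)|$, the operator $\mathcal J$ has norm at most $C$, and convolution with $\kappa\psi_h+y\psi_k$ has norm at most $C\gamma_*$. For small $\kappa_0$, a Neumann series gives the first claim. It follows that $\|\phi_f-e_\gamma/\tau\|_{L^1}\leq C$, which gives the third.
\end{proof}

\subsection{Concentration}

The state acts on the future only through the functions
\[
z_t^f(s):=\int_{(t-L,t]}f(t+s-r)\,\xi(dr),\qquad s>0,
\]
which vanish for $s\geq L$. Write $z_t=(z_t^h,z_t^k)$, and let $\|z_t\|$ be its norm in $L^2(0,\infty)$. For $t>0$,
\begin{equation}\label{eq:volterra}
f*\xi(t)=z_0^f(t)+\int_0^tf(t-s)(\Lambda_s-a)\,ds+\frac1n\int_0^tf(t-s)\,dM_s .
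\end{equation}
We denote by $\|\cdot\|_p$ the $L^p$ norm of a random variable.

\begin{lemma}\label{lem:conc}
{\rm(i)} In the stationary network, $\|\bH_0\|_p+\|\bK_0\|_p\leq C_p(\log n/n)^{1/2}$ for every $p\geq2$.

{\rm(ii)} From any initial state, with probability at least $1/2$, the network visits the set
$\mathcal G:=\{\|z\|^2\leq Cy\log n/n\}$ by time $4n^4$.
\end{lemma}

We use the Burkholder--Rosenthal inequality \cite{LLP}: for $p\geq2$, the $L^p$ norm of a martingale started at zero, with jumps bounded by $b$, is at most $C_p(\|\langle\,\cdot\,\rangle_\infty^{1/2}\|_p+b)$. By the \emph{drift} of a process we mean the time derivative of its compensator.

\begin{proof}
\emph{Step 1: a Lyapunov function.} Start from any state at time $0$, and set $\xi=0$ on $(-\infty,-L]$. Let $\zeta:=\xi-\rho\,(h*\xi)\,dt$, so that $\xi=U*\zeta$. Define
\begin{gather*}
W_t:=\chi\,\zeta((-L,t]),\qquad v_t^f(s):=\int_{(-L,t]}\psi_f(t+s-r)\,\zeta(dr),\qquad w_t^f:=\int_{(-L,t)}\psi_f(t-r)\,\zeta(dr),\\
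F_t:=\sum_{f=h,k}\int_0^\infty e^{c_0s}v_t^f(s)^2ds,\qquad V_t:=W_t^2+F_t .
\end{gather*}
Here $W$ is the slow mode of the nearly critical network, and $F$ measures the fast modes. By \eqref{eq:renewal}, $\bH_t=W_{t-}+w^h_t$ and $\bK_t=W_{t-}+w_t^k$. We write $w=(w^h,w^k)$.

The measure $U*(\one_{(-L,t]}\zeta)$ coincides with $\xi$ up to time $t$. Afterwards its density is $\rho$ times its convolution with $h$. Convolving it with $f$ gives
\[
W_t+v_t^f(s)=z_t^f(s)+\rho\int_0^sf(s-r)\big(W_t+v_t^h(r)\big)dr .
\]
This system determines $W_t+v_t^f$ from $z_t$, and $W_t$ is its limit as $s\to\infty$. So $V_t$ is a function of the state. Writing $m_t:=\nu((t-L,t])$, we have
\begin{equation}\label{eq:compare}
\sqrt{V_t}\leq C(m_t+a)\leq C,\qquad\|z_t\|\leq C\sqrt{V_t},\qquad\nu((t-\tfrac12,t])\leq a+C\sqrt{V_t}.
\end{equation}
Indeed, the first bound is clear at $t=0$ for every state, and the second follows from the system above. The third holds because $z_t^k(s)\geq\nu((t-\frac12,t])-a$ for $s<1/2$.

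By \eqref{eq:centred}, $\zeta(dt)=b_t\,dt+dM_t/n$ for $t>0$, where $b=-\kappa\bH-Y\bK$ in regime I and $b=-Y\bK$ in regime II. Take $t+s$ as the variable of integration in $F_t$ and apply the product rule. For $G\in\{F,V\}$, the drift of $G$ is then $\dot G+O(\Lambda/n)$, where
\[
\dot F:=-c_0F-|w|^2+2b\sum_f\int_0^\infty e^{c_0s}v^f\psi_f\,ds,\qquad\dot V:=2\chi Wb+\dot F,
\]
and the jumps of $\sqrt G$ are at most $C/n$. Note that $\dot F\leq-c_0F/2-|w|^2+Cb^2$.

Put $\Gamma:=\kappa+Y$ and suppose that $Y\leq y_0$, so that $\beta\leq\Gamma\leq2$. In regime I, $b=-\Gamma W+O(\Gamma|w|)$ and $\Gamma\leq2\kappa_0$. Hence $2\chi Wb\leq-\chi\Gamma W^2+C\Gamma|w|^2$ and $b^2\leq C\Gamma^2(W^2+|w|^2)$. In regime II, $W=0$ and $|b|\leq y_0|w|$. Choosing first $\kappa_0$ and then $y_0$ small, we get in both regimes
\begin{equation}\label{eq:drift}
\dot V\leq-c\,\Gamma(V+|w|^2),\qquad\dot F\leq-c(F+|w|^2)+C\Gamma^2W^2\qquad\text{when }Y\leq y_0 .
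\end{equation}
The noise is controlled by the same factor $\Gamma$:
\begin{equation}\label{eq:noise}
\frac\Lambda n\leq\frac Yn\leq C\,\Gamma\Big(\frac y{n\gamma}+n^{-\eta}\bH^2\Big).
\end{equation}
Indeed, if $Y\leq2y$ then $Y/\Gamma\leq2y/\gamma$. If $Y>2y$, then $Y\leq2\alpha\bH$, so $Y\leq C\bH^2/y$. In that case $\Gamma\geq\gamma$, and we use \eqref{eq:sizes}.

\emph{Step 2: the activity becomes small.} We have $\Lambda(1+K)\leq Y\leq H+C\beta_0$ and $\int_0^TH\,dt\leq L+\nu((0,T])$. Therefore
\[
\E\int_{(0,T]}K\,d\nu\leq L+C\beta_0T .
\]
Let $\nu_j:=\nu((j-1,j])$. Counting pairs of spikes gives $\int_{(j-1,j]}K\,d\nu\geq\nu_j(\nu_j-1/n)/2$. If $T$ is a multiple of $L$, it follows that some $t\in\{L,2L,\dots,T\}$ satisfies
\[
\E m_t^2\leq L^2(2L/T+C\beta_0+1/n).
\]
For a large constant $T$ and small $\beta_0$, this gives $\mathbb P(m_t\leq m_0)\geq1/2$. By the Markov property, the first integer time $S_0$ at which $m_t\leq m_0$ is at most $n^4$, except with probability $e^{-cn}$.

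\emph{Step 3: a trapping estimate.} Fix $D\geq10$; constants may now depend on $D$. Let $G\in\{F,V\}$, let $\ell\geq y/n$, and let $S\leq S'\leq n^5$ be stopping times. Assume that, almost everywhere on $(S,S')$,
\begin{equation}\label{eq:trap}
\dot G+C_D\frac{\Lambda\log n}{n}\leq c\,\theta_t\Big(\frac\ell2-G\Big)\qquad\text{with }\beta\leq\theta_t\leq2,
\end{equation}
where $C_D$ is a sufficiently large constant. We claim that, outside an event of probability $n^{6-D}$, we have $G\leq2\ell$ on $[S+n^4,S')$, and on all of $[S,S')$ if $G_S\leq\ell$.

While $G>\ell$, its drift is at most $-c\beta\ell\leq-cn^{-3}$. Since $G$ is bounded, in each period of length $Cn^3$ it has conditional probability at least $1/2$ of reaching $[0,\ell]$ or being stopped at $S'$. So one of these happens by time $S+n^4$, except with probability $e^{-cn}$.

From that moment on, consider $e^{\lambda(G-\ell)}$ with $\lambda:=D\log n/\ell$, stopped at $S'$ or when $G$ exceeds $2\ell$. The jumps of $G$ are at most $C\sqrt\ell/n$, which is less than $1/\lambda$ by \eqref{eq:sizes}. As $e^x\leq1+x+x^2$ for $|x|\leq1$, the drift of the exponential is at most
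\[
\lambda e^{\lambda(G-\ell)}\big(\dot G+C(1+\lambda\ell)\Lambda/n\big)\leq C\log n,
\]
by \eqref{eq:trap}. The exponential is initially at most $1$, and it is at least $n^D$ when $G\geq2\ell$. The probability of exceeding $2\ell$ is thus at most $n^{-D}(1+Cn^5\log n)$. The claim follows.

\emph{Step 4: three applications.} Put $m_1:=y_0/(4\|h\|_\infty)$, so that $m_t\leq m_1$ implies $Y_t\leq y_0$. On $\{S_0\leq n^4\}$, let $S=S_0$ and let $S'$ be the first later time at which $m_t>m_1$, capped at $n^5$. Recall that $\bH^2\leq2(V+|w|^2)$ almost everywhere. By \eqref{eq:drift} and \eqref{eq:noise}, condition \eqref{eq:trap} holds for $G=V$, $\theta=\Gamma$ and every
\[
\ell\geq\ell_1:=A_1\frac{y\log n}{n\gamma},
\]
where $A_1$ is a large constant.

Since $a\leq m_0$, \eqref{eq:compare} gives $V_S\leq\ell_0:=Cm_0^2$. Step 3 with $\ell=\ell_0$ and the last bound in \eqref{eq:compare} give $m_t\leq Cm_0\leq m_1/2$ on $[S,S')$. These two constants $C$ do not depend on $D$ or $\eta$. The upward jumps of $m_t$ have size $1/n$, so $S'=n^5$. Step 3 with $\ell=\ell_1$ then gives $V\leq2\ell_1$ on $[2n^4,n^5)$.

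Next let $S=2n^4$, and let $S'$ be the first time from $S$ on at which $m_t>m_1$ or $V>2\ell_1$, capped at $n^5$. By \eqref{eq:sizes}, $\ell_1=o(y^2)$. On $(S,S')$ we thus have $|W|=o(y)$, $\Gamma\leq C(\gamma+|w|)$ and $\Lambda\leq C(y+|w|)$. From \eqref{eq:drift}, Young's inequality and $(\log n/n)^2\leq y/n$, we get
\begin{equation}\label{eq:fast}
\dot F+C_D\frac{\Lambda\log n}n\leq-c(F+|w|^2)+C\frac{y\log n}n .
\end{equation}
So Step 3 applies to $F$ with $\theta=1$ and $\ell=\ell_2:=A_2y\log n/n$, for a large constant $A_2$. Altogether, with probability at least $1-n^{7-D}$,
\begin{equation}\label{eq:good}
m_t\leq m_1\text{ and }V_t\leq2\ell_1\text{ on }[2n^4,n^5),\qquad F_t\leq2\ell_2\text{ on }[3n^4,n^5).
\end{equation}

\emph{Step 5: proof of {\rm(i)}.} Start from the stationary law. Since $D$ is arbitrary, $V\leq C$ and $y\leq\gamma$, \eqref{eq:good} gives $\|V_0\|_p\leq C_p\log n/n$. By \eqref{eq:compare}, the same bound holds for $\|z_0\|^2$. In \eqref{eq:volterra}, the stochastic integral has $L^p$ norm at most $C_pn^{-1/2}$, and $|\Lambda-a|\leq C(|\bH|+|\bK|)$. As $z_0(L)=0$, Gronwall's lemma applied pathwise on $(0,L]$ gives the required bound for $\bH_L$ and $\bK_L$. Stationarity gives (i).

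\emph{Step 6: proof of {\rm(ii)}.} Take $D=10$. In regime II we have $V=F$, and \eqref{eq:good} suffices. In regime I we must also wait for $W$ to be small. On the last interval $(S,S')$ of Step 4,
\[
b=-\kappa\bH-y\bK-\alpha\bH\bK=-\gamma W+O(\gamma|w|+W^2+|w|^2),\qquad|W|=o(\gamma).
\]
While $|W|>\sqrt{\ell_2}$, a jump cannot change the sign of $W$. The drift of $|W|$ is then at most $-\chi\gamma|W|/2+C(\gamma|w|+|w|^2)$. Let $B:=\gamma/\sqrt{\ell_2}$, which tends to infinity. By \eqref{eq:fast} and Young's inequality, the drift of $|W|+BF$ is at most
\[
-\chi\gamma|W|/2+C\gamma^2/B+CB\ell_2\leq-\chi\gamma|W|/2+C\gamma\sqrt{\ell_2}.
\]
If $|W|>A_3\sqrt{\ell_2}$ with $A_3$ large, this is at most $-\gamma\sqrt{\ell_2}\leq-n^{-2}$. Also $0\leq|W|+BF\leq C$ on $[S,S')$. By Markov's inequality and \eqref{eq:good}, with probability $1-o(1)$ there is a time in $[3n^4,4n^4]$ at which $|W|\leq A_3\sqrt{\ell_2}$ and $F\leq2\ell_2$. At that time $\|z\|^2\leq C\ell_2$.
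\end{proof}

\subsection{Mixing and dependence on the parameters}

\begin{lemma}\label{lem:crude}
The function $a_n$ is smooth on $\Dn$, and its derivatives of order at most four are bounded by $n^C$.
\end{lemma}

\begin{proof}
Let $(P_t)$ be the semigroup of the state process. Recall \cite[Chapter 7]{DVJ} that a point process on $(0,T]$ with bounded intensity $\lambda$ has density
\[
\mathcal L=\prod_i\lambda_{t_i}\exp\int_0^T(1-\lambda_t)\,dt
\]
with respect to the unit Poisson process, where the $t_i$ are its points.

Take two initial states in $\mathcal G$. Let $n\Lambda$ and $n\Lambda'$ be the corresponding intensities, as functionals of the same path on $(0,L]$, and let $\mathcal L,\mathcal L'$ be the densities. Let $\mathbb Q$ be the law with intensity $n\Lambda^\circ$, where $\Lambda^\circ:=\sqrt{\Lambda\Lambda'}$. Under $\mathbb Q$ both $K$ and $K'$ stay at most $1$. The density formula and Jensen's inequality give
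\begin{equation}\label{eq:hellinger}
\int\sqrt{\mathcal L\mathcal L'}=\E_{\mathbb Q}\exp\Big(-\frac n2\int_0^L(\sqrt\Lambda-\sqrt{\Lambda'})^2dt\Big)\geq\exp\Big(-\frac{Cn}a\int_0^L\mathcal E(t)\,dt\Big),
\end{equation}
where $\mathcal E:=\E_{\mathbb Q}[\bH^2+\bK^2+(\bH')^2+(\bK')^2]$. We used \eqref{eq:centred} and $(\sqrt\Lambda-\sqrt a)^2\leq(\Lambda-a)^2/a$.

Under $\mathbb Q$, \eqref{eq:volterra} holds for both initial states, with $\Lambda^\circ$ in place of $\Lambda$ and the corresponding martingale. We have $|\Lambda^\circ-a|\leq|\Lambda-a|+|\Lambda'-a|$, and hence $\E_{\mathbb Q}\Lambda^\circ/n\leq C(y/n+\mathcal E)$. Therefore
\[
\mathcal E(t)\leq C\Big(|z_0(t)|^2+|z_0'(t)|^2+\frac yn+\int_0^t\mathcal E\Big),
\]
and Gronwall's lemma gives $\int_0^L\mathcal E\leq Cy\log n/n$. As $a\geq y/2$, the right side of \eqref{eq:hellinger} is at least $n^{-C}$. By Cauchy--Schwarz, $\int\min(\mathcal L,\mathcal L')\geq\frac12(\int\sqrt{\mathcal L\mathcal L'})^2$. Thus the laws at time $L$ from any two states of $\mathcal G$ are at total variation distance at most $1-n^{-C}$. The same holds for any two initial laws carried by $\mathcal G$.

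Now let $T:=n^5$, $\Pi:=\frac1T\int_0^TP_t\,dt$ and $\Pi':=\frac2T\int_0^{T/2}P_t\,dt$. By Lemma \ref{lem:conc}(ii) and the strong Markov property, for each state $\omega$ there is a law $\varrho_\omega$ on $\mathcal G$ with $\Pi(\omega,\cdot)\geq\frac14\varrho_\omega P_L\Pi'$. So $\Pi$ contracts signed measures of mass zero by a factor $1-n^{-C}$ in total variation. On these measures, $\mathrm{Id}-\Pi$ has an inverse of norm at most $n^C$.

Write $\vartheta=(\beta,\alpha)$. On $(0,T]$, the set $\{\mathcal L>0\}$ does not depend on $\vartheta$. On this set, up to a term independent of $\vartheta$,
\[
\log\mathcal L=\sum_i\log(\beta+\alpha H_{t_i})-n\int_0^T(\beta+\alpha H_t)(1-K_t)\,dt .
\]
There are at most $nT$ points and $\beta\geq1/n$. Hence the derivatives of $\mathcal L$ of order $j$ are bounded by $n^{C_j}\mathcal L$. So $\vartheta\mapsto\Pi_\vartheta$ is smooth in operator norm, with derivatives bounded by $n^{C_j}$. The stationary laws satisfy the classical perturbation identity
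\[
\pi_{\vartheta'}-\pi_\vartheta=\pi_{\vartheta'}(\Pi_{\vartheta'}-\Pi_\vartheta)(\mathrm{Id}-\Pi_\vartheta)^{-1}.
\]
Solving it by a Neumann series for $\vartheta'$ near $\vartheta$ shows that $\pi_\vartheta$ is smooth, with derivatives of each fixed order bounded by a power of $n$. Finally, $a_n$ is the integral of $\nu((-1,0])\in[0,1]$ against $\pi_\vartheta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:expansion}}\label{sec:expansion}

Fix $(\beta_*,\alpha_*)\in\Dn$, and consider the stationary network with parameters in $\Dn\cap\mathbb D_*$. For a function $\phi$ with $[\phi]:=\sup_{t>0}e^{c_2\gamma_*t}|\phi(t)|<\infty$, put
\[
Z_t(\phi):=\int_{(-\infty,t)}\phi(t-s)\Big(\frac{dM_s}n-\alpha\bH_s\bK_s\,ds\Big).
\]
By \eqref{eq:centred}, the integrator equals $\xi-(g*\xi)\,ds$, which has bounded variation on unit intervals, uniformly. With $\phi_g:=(1-\kappa)\phi_h-y\phi_k$, Fubini's theorem gives
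\begin{equation}\label{eq:close}
\bH=Z(\phi_h),\qquad\bK=Z(\phi_k),\qquad\Lambda=a+Z(\phi_g)-\alpha Z(\phi_h)Z(\phi_k).
\end{equation}
Since $\gamma_*\geq n^{(\eta-1)/2}$, Lemma \ref{lem:conc}(i) gives $\|\Lambda_0\|_p\leq C_p\gamma_*$. Together with the Burkholder--Rosenthal inequality, it yields
\begin{equation}\label{eq:Z}
\|Z_0(\phi)\|_p\leq C_p[\phi]\Big(\frac1{\sqrt n}+\frac{\log n}{n\gamma_*}\Big)\leq\frac{C_p[\phi]}{\sqrt n}.
\end{equation}

Write $\phi^s:=\phi(s+\cdot)$, so that $[\phi^s]\leq[\phi]$. For $t\leq0$, $Z_t(\phi^{-t})$ is the integral defining $Z_0(\phi)$, stopped at time $t$. Apply the product rule to these processes of finite variation and use stationarity. This gives
\begin{equation}\label{eq:hierarchy}
\begin{aligned}
\E\prod_{i=1}^rZ_0(\phi_i)={}&-\alpha\sum_{i=1}^r\int_0^\infty\phi_i(s)\,\E\Big[\bH_0\bK_0\prod_{i'\neq i}Z_0(\phi_{i'}^s)\Big]ds\\
&+\sum_{\substack{A\subset\{1,\dots,r\}\\|A|\geq2}}n^{1-|A|}\int_0^\infty\prod_{i\in A}\phi_i(s)\,\E\Big[\Lambda_0\prod_{i'\notin A}Z_0(\phi_{i'}^s)\Big]ds .
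\end{aligned}
\end{equation}
By \eqref{eq:close}, the right side again involves only moments of the variables $Z_0(\cdot)$.

Start from $a_n-a=\E Z_0(\phi_k)$ and substitute \eqref{eq:hierarchy} into every moment, $J$ times in succession. We obtain finitely many terms of the form
\[
n^{-j}\int q(\mathbf s)\,\E\prod_{i=1}^rZ_0(\phi_{i,\mathbf s})\,d\mathbf s .
\]
Each $\phi_{i,\mathbf s}$ is a shift of $\phi_h$, $\phi_k$ or $\phi_g$. The factor $q$ is, up to sign, a product of values of these three functions and of powers of $\alpha$ and $a$. Terms with $r=0$ are left unchanged by later substitutions. We claim that
\begin{equation}\label{eq:count}
\int\sup_{\mathbb D_*}|q(\mathbf s)|\,d\mathbf s\leq C_J\,\gamma_*^{1-r-2j}.
\end{equation}
This is true at the start, where $(r,j)=(1,0)$. The first line of \eqref{eq:hierarchy} changes $(r,j)$ into $(r+1,j)$ and, by Lemma \ref{lem:resolvent}, costs a factor $C/\gamma_*$. In the second line, let $l=|A|$ and select the term of degree $d\in\{0,1,2\}$ in the expression \eqref{eq:close} of $\Lambda$. This changes $(r,j)$ into $(r-l+d,j+l-1)$. Since $|a|\leq C\gamma_*$, it costs at most $C\gamma_*^{-d}\leq C_J\gamma_*^{2-l-d}$. This proves \eqref{eq:count}.

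Put $\epsilon:=1/(\gamma_*\sqrt n)\leq n^{-\eta/2}$. By \eqref{eq:Z} and \eqref{eq:count}, each term is at most $C_J\gamma_*\epsilon^{r+2j}$. Every substitution increases $r+3j$ by at least one. The terms with $r\geq1$ therefore have $r+2j\geq2J/3$. If $Q_J$ denotes the sum of the terms with $r=0$, we conclude that
\begin{equation}\label{eq:approx}
|a_n-a-Q_J|\leq C_Jn^{-\eta J/3}\qquad\text{on }\Dn\cap\mathbb D_* .
\end{equation}
The function $Q_J$ is holomorphic on $\mathbb D_*$. All its terms have $j\geq1$. For $J\geq2$, exactly one has $j=1$. It arises from $(1,0)\to(2,0)\to(0,1)$ and equals
\[
-\frac{\alpha a}n\int_0^\infty\phi_k\int_0^\infty\phi_h\phi_k=-\frac y{2\tau n\gamma^2}+O\Big(\frac1n\Big).
\]
Here we used Lemma \ref{lem:resolvent}, $\alpha a=y-\beta$ and $|\beta|\leq C\gamma_*^2$. The terms with $j\geq2$ are $O(n^{-2}\gamma_*^{-3})$ on $\mathbb D_*$, by \eqref{eq:count}. By Cauchy's estimates, $Q_J+y/(2\tau n\gamma^2)$ satisfies at $(\beta_*,\alpha_*)$ the bounds claimed for $R_n$.

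It remains to differentiate $E_J:=a_n-a-Q_J$. By Lemma \ref{lem:crude} and Cauchy's estimates, its derivatives of order at most four are bounded by $C_Jn^{C_*}$ on the part of $\Dn$ lying in the polydisc of half the radii. The exponent $C_*\geq4$ does not depend on $J$. That set contains a square of side $n^{-2}$, parallel to the axes, with a corner at $(\beta_*,\alpha_*)$. Compare the derivatives with one-sided finite differences of step $s:=n^{-C_*-2}$. By \eqref{eq:approx}, every derivative of $E_J$ of order at most three at the corner is bounded by
\[
C_J\big(s^{-3}n^{-\eta J/3}+s\,n^{C_*}\big).
\]
This is $O(1/n)$ once $\eta J/3\geq3C_*+7$, which ends the proof.\qed

\subsection{Proof of Proposition \ref{prop:uniform}}

Here $H=K$. When $j$ neurons are refractory, spikes occur at rate $\lambda_j:=(\beta+\alpha j/n)(n-j)$, and each spike makes one neuron refractory for one unit of time. This is an Erlang loss system with state-dependent arrival rates. For such a system, the stationary number of customers has law $p_j\propto\lambda_0\cdots\lambda_{j-1}/j!$, whatever the service distribution of mean one \cite{Bru,Zac}. So $\mathsf K:=nK_0$ has law
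\[
p_j\propto\binom njb_j,\qquad b_j:=\prod_{i=0}^{j-1}\Big(\beta+\frac{\alpha i}n\Big).
\]
This is also the stationary law of the epidemic with self-infection on the complete graph \cite{VMC}.

Let $\mathcal Z_m:=\sum_j\binom mjb_j$ and $x_m:=\mathcal Z_m^{-1}\sum_j\frac jm\binom mjb_j$, so that $a_n=x_n$. Pascal's rule gives
\[
x_m\mathcal Z_m=\mathcal Z_m-\mathcal Z_{m-1}=\sum_j\binom{m-1}jb_{j+1}=\mathcal Z_{m-1}\Big(\beta+\alpha\frac{m-1}nx_{m-1}\Big),
\]
and \eqref{eq:recursion} follows.

For $t\in[0,1]$, the map $x\mapsto\Theta(\beta+t\alpha x)$ has the fixed point $x(t):=a(\beta,t\alpha)$. By \eqref{eq:mf}, its derivative there lies in $[0,1/(1+\beta)]$. Fix a real point with $\beta>0$ and $\alpha\geq0$. By compactness of $[0,1]$, on a small complex neighbourhood of this point all these maps contract a disc of fixed radius around $x(t)$ by a common factor $\theta<1$. Also $x(t)$ is uniformly Lipschitz in $t$ there. The errors $d_m:=|x_m-x(\frac{m-1}n)|$ satisfy $d_1=0$ and, by induction for large $n$, $d_m\leq\theta(d_{m-1}+C/n)$. Thus $a_n-a=O(1/n)$ on the neighbourhood, and Cauchy's estimates give the same bound for the derivatives.

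We turn to \eqref{eq:large}. Let $\alpha\geq1+\beta_0$, $n\beta\geq2$ and $\iota:=n\beta/(\alpha a)$. The mean-field equation gives $\lambda_j-j=\alpha(a-j/n)(j+\iota)$, and clearly $\lambda_j\leq\alpha(j+\iota)$. Since $(j+1)p_{j+1}=\lambda_jp_j$, we have $\E[\mathsf K\varphi(\mathsf K)]=\E[\lambda_{\mathsf K}\varphi(\mathsf K+1)]$ for every $\varphi$. Taking $\varphi(j)=1/(\alpha(j+\iota))$ yields
\[
0\leq a-a_n=\E\frac{\lambda_{\mathsf K}}{\alpha(\mathsf K+\iota)(\mathsf K+\iota+1)}\leq\E\frac1{\mathsf K+1}.
\]
Moreover $p_{j+1}/p_j\geq(1+\beta_0)(1-j/n)\geq1+\beta_0/2$ for $j\leq cn$. So $\mathbb P(\mathsf K\leq cn/2)$ is exponentially small in $n$, and $0\leq a-a_n\leq C/n$. By \eqref{eq:recursion}, $a_n$ is concave in $\beta$. Hence, for $n\beta\geq4$,
\[
\sigma_n\leq\frac2\beta\big(a_n(\beta)-a_n(\beta/2)\big)\leq\frac2\beta\big(a(\beta)-a(\beta/2)\big)+\frac C{n\beta}.
\]
We conclude with the bound $\sigma\leq1/\gamma\leq1/(\alpha-1)$.\qed

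\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We study the sign of $\partial_\alpha\sigma_n$ through
\[
\Phi_n:=(1+y)\gamma^3\,\partial_\alpha\sigma_n,\qquad\Phi:=(1+y)\gamma^3\,\partial_\alpha\sigma .
\]
From \eqref{eq:mf}, $\partial_\alpha y=y/\gamma$ and $\partial_\alpha\gamma=u/\gamma$, we find
\begin{equation}\label{eq:Phi}
\Phi=-u-a\gamma=1-\alpha-2\beta-\alpha a^2 .
\end{equation}
Since $a$ increases in both parameters, $\partial_\alpha\Phi\leq-1$ and $\partial_\beta\Phi\leq-2$. For $\beta<1/2$, the mean-field optimum $\alpha_m$ is the unique zero of $\Phi$. At this zero $u<0$, so $a\leq y\leq\sqrt\beta$ and $|u|=\beta+\alpha a^2\leq2\beta$. It follows that $a=\sqrt\beta+O(\beta)$ there, and
\begin{equation}\label{eq:alpham}
\alpha_m(\beta)=1-3\beta+O(\beta^{3/2}).
\end{equation}

\paragraph{Setting (A).} In the variables $(u,\gamma)$ we have $\partial_\alpha=\partial_u+(u/\gamma)\partial_\gamma$ and $\partial_\beta=\partial_\alpha+(2/\gamma)\partial_\gamma$. The correction in Proposition \ref{prop:expansion} is $-(\gamma^{-1}+u\gamma^{-2})/(4\tau n)$, and
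\[
\partial_\alpha\Big(\frac2\gamma\,\partial_\gamma\Big)\big(\gamma^{-1}+u\gamma^{-2}\big)=-4\gamma^{-4}+6u\gamma^{-5}+16u^2\gamma^{-6}.
\]
Its other contributions to $\Phi_n$ are $1/n$ times polynomials in $u/\gamma$ and $y$. Hence, on $\Dn$,
\begin{equation}\label{eq:Phin}
\Phi_n=\Phi+\frac1{\tau n\gamma}\Big(1-\frac{3u}{2\gamma}-\frac{4u^2}{\gamma^2}\Big)+e_n,
\end{equation}
where
\[
|e_n|+\gamma|\partial_\alpha e_n|+\gamma^2|\partial_\beta e_n|\leq\frac C{n\gamma}\Big(\gamma+\frac1{n\gamma^2}\Big).
\]
In particular $|\Phi_n-\Phi|\leq C/(n\sqrt\beta)=o(1)$ and $\partial_\alpha\Phi_n\leq-1+C/(n\beta)<0$. By \eqref{eq:Phi}, $\Phi_n$ is positive at $\alpha=0$ and negative at $\alpha=1+\beta_0$. It thus has a single zero $\alpha_m^n>0$, which is the unique maximizer of $\sigma_n$ in $I$. Moreover $|\alpha_m^n-\alpha_m|\leq C/(n\sqrt\beta)$.

Put $\varepsilon:=\sqrt\beta+1/(n\beta)$. For $\alpha$ between $\alpha_m$ and $\alpha_m^n$ we have $|u|\leq C\varepsilon\sqrt\beta$. Consequently $2\sqrt\beta\leq\gamma\leq2\sqrt\beta(1+C\varepsilon)$ and $\partial_\alpha\Phi=-1+O(\sqrt\beta)$ there. Equation \eqref{eq:Phin} at $\alpha=\alpha_m^n$ becomes
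\[
-\Phi(\beta,\alpha_m^n)=\frac{1+O(\varepsilon)}{2\tau n\sqrt\beta},
\]
and the mean value theorem gives \eqref{eq:shift}. At the same point, differentiating \eqref{eq:Phin} gives
\[
\partial_\beta\Phi_n\leq-2-\frac{1+O(\varepsilon)}{4\tau n\beta^{3/2}}\leq-2+\frac C{n\beta}-\frac{1-C/(n\beta)}{4\tau n\beta^{3/2}}<0 .
\]
By the implicit function theorem, $\alpha_m^n$ is continuous and strictly decreasing in $\beta$.

When $\beta$ is of order $n^{-2/3}$, \eqref{eq:shift} and \eqref{eq:alpham} give
\[
\alpha_m^n-1=\frac{1-6\tau n\beta^{3/2}+O(n^{-1/3})}{2\tau n\sqrt\beta}.
\]
For large $C$, this changes sign between the two values $\beta=(6\tau n)^{-2/3}(1\pm Cn^{-1/3})$. Both lie in $[n^{-1+\eta},\beta_0]$ since $\eta<1/3$. Continuity and strict monotonicity give $\beta_n$ and \eqref{eq:threshold}.

\paragraph{Setting (B).} Suppose first that $\beta\geq1/2$ and $\alpha>0$. Let a prime denote $\partial_\beta$. In \eqref{eq:recursion} we have $x_1'=(1+\beta)^{-2}$, and $x_m\geq\beta/(1+\beta)$ for $m\geq1$. Let $m\geq2$ and $t:=\alpha(m-1)/(n(1+\beta)^2)>0$. If $x'_{m-1}\leq(1+\beta)^{-2}$, then
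\[
x_m'\leq\frac1{(1+\beta)^2}\,\frac{1+t}{(1+\beta t)^2}<\frac1{(1+\beta)^2}.
\]
By induction, $\sigma_n(\beta,\alpha)<(1+\beta)^{-2}=\sigma_n(\beta,0)$. So $0$ is the unique maximizer, in fact for every $n\geq2$.

Next choose $\beta_1\in(0,\beta_0]$ such that $\sigma(\beta,1)\geq2/\beta_0$ for $\beta\leq\beta_1$. For $n^{-1+\eta}\leq\beta\leq\beta_1$, Proposition \ref{prop:expansion} gives $\sigma_n(\beta,1)\geq(2-o(1))/\beta_0$. By \eqref{eq:large}, $\sigma_n\leq1/\beta_0+o(1)$ for all $\alpha\geq1+\beta_0$. The maximizer over $[0,\infty)$ is therefore the one found in setting (A).

Finally let $\beta_1\leq\beta<1/2$. Then $\sigma_n(\beta,0)\geq4/9$, whereas $\sigma_n\leq1/3+o(1)$ for $\alpha\geq4$ by \eqref{eq:large}. On $[\beta_1,1/2]\times[0,4]$, Proposition \ref{prop:uniform} shows that $\Phi_n-\Phi$ and its gradient are $O(1/n)$. So $\Phi_n$ is strictly decreasing in each variable there, and it is negative at $\alpha=1$. At $\alpha=0$, \eqref{eq:recursion} gives $\partial_\alpha a_n=(1-1/n)\beta/(1+\beta)^3$, whence
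\[
\Phi_n(\beta,0)=(1-1/n)(1-2\beta)>0 .
\]
The maximizer is thus unique, belongs to $(0,1)$, is strictly decreasing in $\beta$, and equals $\alpha_m+O(1/n)$. On this range of $\beta$, the last statement is \eqref{eq:shift}. Since $\beta_n<\beta_1$ for large $n$, \eqref{eq:threshold} holds as well.\qed

\section{Conclusion and Outlooks}

In the settings of Theorem \ref{thm:main}, the uniqueness and monotonicity found in \cite{Chev} are properties of the finite network. Sub-criticality of the optimum requires a large enough network, of size about $1/(6\tau\beta^{3/2})$ for a weak input $\beta$. Sub-critical and super-critical optima had been obtained in \cite{Chev} and \cite{CGL} for different models and different notions of sensitivity. Here both occur in a single model, for a single notion.

Our proof does not cover inputs below $n^{-1+\eta}$. When $n\beta$ is bounded, the parameter $1/(\gamma\sqrt n)$ of the expansion is no longer small near the critical point, and a different description is needed. Random synaptic weights and interaction functions with unbounded support are also left open.

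For a general interaction function, we have not excluded a higher peak of the sensitivity beyond $\alpha=1+\beta_0$, nor treated $\beta>\beta_0$. The argument needs the mean-field steady state to attract the dynamics, and we prove this only when the activity is low. It would be interesting to know whether oscillations caused by delays and refractoriness can produce a second peak.

\end{document}
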